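# Three curves suffice: robust estimation of main effects in the concurrent functional ANOVA model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of $J$ random curves usually cannot be estimated faster than $J^{-1/2}$, however densely the curves are sampled. We show that this barrier disappears, apart from one additive constant, when each individual effect is an unknown function of the subject's own smooth scalar covariate. For almost all periodic covariates, three curves determine the main effect at the same minimax rate as if there were no individual effects. This holds under t-process errors and a polynomially growing number of arbitrary outliers. The number three is sharp: one curve does not identify the main effect, and two curves identify it but can force a slower rate. Non-periodic covariates and a growing number of curves are also treated.

## 1. Introduction

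Functional analysis of variance (ANOVA) splits a sample of curves into effects shared by a group and deviations particular to each subject. Building on Gaussian process functional regression (Shi et al., 2007), Zhang et al. (2018) analysed weather and market penetration data with the concurrent model

$$y_{ij}(t)=\mu(t)+\alpha_i(t)+\tau_{ij}(u_{ij}(t))+\varepsilon_{ij}(t),\qquad j=1,\dots,J_i,\quad i=1,\dots,I.\tag{1.1}$$

Here $\sum_i\alpha_i=0$, $u_{ij}$ is an observed covariate curve, $\tau_{ij}$ is an unknown individual effect, and $\varepsilon_{ij}$ is an extended t-process (ETP; Wang et al., 2017). Their information consistency theorem takes the mean as known, and for its estimation they refer to theory in which the number of curves diverges. Their applications, however, have few curves per level. This paper asks whether main effects can be separated from individual effects when the number of curves is fixed.

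When the individual effects are arbitrary smooth random functions of time, they cannot. For $J$ curves of smoothness $s$ on a common grid of $n$ points, Cai and Yuan (2011) proved that the minimax rate for the mean is $J^{-1/2}+n^{-s}$. The term $J^{-1/2}$ remains after centring. In panel data, Robinson (2012) estimates a common trend from a fixed number of units with constant individual effects. Boneva et al. (2015) allow individual regression functions, but both dimensions of their panel grow.

When the pairs $(t,u_{ij}(t))$ have a joint density bounded away from zero, each curve follows an ordinary additive model, whose components can be estimated at the univariate rate (Stone, 1985; Mammen et al., 1999). For a smooth covariate these pairs lie on a curve. Every function of $u_{ij}(t)$ is then a function of $t$, which is exact concurvity in the sense of Buja et al. (1989).

We prove that the centred main effect can nevertheless be estimated at the oracle rate $(nJ)^{-s/(2s+1)}$, for almost all periodic scalar covariates and all $3\le J\le n$. The information comes from repeated covariate values. If a covariate takes the same value at two times, its individual effect cancels from the difference of the two responses. Such comparisons can be chained across curves. With three curves the chains branch and contract, and this keeps the accumulated noise bounded.

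Iterated maps have been used for identification in instrumental variable models by D'Haultfœuille and Février (2015) and Torgovitsky (2015). The dynamics of two involutions, which arises for two curves, appears in John (1941). Our proof of contraction adapts arguments of Schwartz (1963) and Sacksteder (1965), together with Haar's construction of an invariant measure. Block medians for heavy-tailed regression are taken from Brown et al. (2008). To our knowledge, the three-curve threshold, the estimator and the rates are new.

Section 2 gives the assumptions and the estimator, and Section 3 states the theorems. Section 4 contains examples and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Functional ANOVA model with few curves

Time runs over $M$, which is either the circle $\mathbb R/\mathbb Z$ or the interval $(0,1)$. Its closure is $\bar M$. We treat one level at a time and write $\beta=\mu+\alpha_i$, so that

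$$y_j(t_k)=\beta(t_k)+\tau_j(u_j(t_k))+\varepsilon_{jk},\qquad t_k=\frac{k-1/2}{n},\quad j\le J,\ k\le n.\tag{2.1}$$

The *design* $(u_1,\dots,u_J)$ consists of known real functions in $C^\infty(\bar M)$. Put $N=nJ$ and $m_j=\beta+\tau_j\circ u_j$.

A constant can be moved from $\beta$ to the $\tau_j$, so the target is $\beta^\circ=\beta-\int_M\beta$. Averages and contrasts over the levels then give $\mu^\circ$ and $\alpha_i^\circ$.

Let $\|\cdot\|_s$ be the Hölder norm of order $s$, with $\|\cdot\|_1$ the bounded Lipschitz norm. Throughout, $s\ge1$, and $\Theta(s,\eta,R)$ is the class

$$\|\beta\|_s\le R,\qquad \|\tau_j\circ u_j\|_\eta\le R\quad(j\le J).$$

Random individual effects are covered by conditioning. The errors satisfy the following condition.

**(E)** The errors are independent across curves and exchangeable within each curve. For some odd $b$ and some $\kappa>2$, the median of $b$ errors from one curve has $\kappa$-th absolute moment at most $R$.

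The ETP with $\nu>1$ satisfies (E) with $b=1$ and $2<\kappa<2\nu$. Independent t errors with any degrees of freedom satisfy it for every $\kappa$ if $b$ is large enough.

We also allow up to $N^\gamma$ responses to be replaced by arbitrary values, chosen after seeing the data, where

$$0\le\gamma<\Big(1-\frac2\kappa\Big)\frac{s}{2s+1}.\tag{2.2}$$

### 2.1 Repeated covariate values

A *branch* of $u_j$ is a smooth diffeomorphism $\varphi$ between open arcs of $M$ with $u_j\circ\varphi=u_j$. Whatever $\tau_j$ is, it satisfies

$$m_j-m_j\circ\varphi=\beta-\beta\circ\varphi.\tag{2.3}$$

A *chain* is a finite composition of branches, possibly of different covariates. The *orbit* of $t$ is the set of its images under chains.

We say that $u_j$ *revisits* $t\in\bar M$ in either of two cases:

- $t$ is a nondegenerate critical point of $u_j$ in $M$;
- some $t'\in M\setminus\{t\}$ has $u_j(t')=u_j(t)$ and $u_j'(t)u_j'(t')\ne0$.

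In both cases there is a branch near $t$, one-sided if $t$ is an endpoint. In the first case it is the reflection in a Morse coordinate, and in the second it comes from the inverse function theorem.

**(R)** Every $t\in\bar M$ is revisited by at least three of the covariates.

Form a bipartite graph $\mathcal G$ by joining each time $t\in M$ to the $J$ value vertices $(j,u_j(t))$. Call this edge *flat* if $u_j'(t)=0$. The number of *defects* of a finite connected subgraph is its number of independent cycles plus its number of flat edges. The design is in *general position* if all critical points in $M$ are nondegenerate and no finite connected subgraph has more than one defect.

A *trap* is a compact arc $U\subset M$ with two chains $f_0,f_1$ that map $U$ onto disjoint subarcs of its interior and satisfy $|f_0'|,|f_1'|<1$ on $U$. The design is *separating* if every orbit meets the interior of a trap and each endpoint of $M$, if there is one, is revisited by some covariate.

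### 2.2 Parameter estimation

Let the design be separating. By compactness, $\bar M$ is covered by finitely many relatively open arcs $O_1,\dots,O_q$ such that a chain $g_i$ maps the closure of $O_i$ into the interior of a trap $U_i$. At an endpoint of $M$, the first branch of $g_i$ is the revisiting branch, which extends smoothly to that endpoint. Let $\Psi$ be the finite list of branches that make up the $g_i$ and the maps of the traps. Let $\theta<1$ bound the absolute derivatives of all the trap maps.

For $t\in O_i$, define a random path by

$$X_0=t,\qquad X_1=g_i(t),\qquad X_{k+1}=f_{a_k}(X_k)\quad(k\ge1),$$

where $f_0,f_1$ belong to $U_i$ and the $a_k$ are independent fair coin tosses. Each step is a succession of branches. Let $\lambda^{i,t}_{\psi,k}(D)$ be the expected number of times that $\psi$ is applied at a point of $D$ during the step from $X_k$ to $X_{k+1}$.

Since $M$ is connected, for each $i$ we can fix indices $i=i_0,i_1,\dots,i_r=1$ and points $z_v\in O_{i_{v-1}}\cap O_{i_v}\cap M$. For $t\in M$, take the first $i$ with $t\in O_i$. Omitting the subscripts $\psi,k$, define the signed measures

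$$\lambda^t=\lambda^{i,t}+\sum_{v=1}^r\big(\lambda^{i_v,z_v}-\lambda^{i_{v-1},z_v}\big),\qquad \rho^t=\lambda^t-\int_M\lambda^x\,dx.\tag{2.4}$$

They depend only on the design. Set

$$h=N^{-1/(2s+1)},\qquad h_k=\frac{h}{(k+1)^2},\qquad K=\Big\lceil\frac{\log N}{\log(1/\theta)}\Big\rceil,\qquad T=N^{s/(2s+1)-\gamma}.$$

The estimator is computed in three steps.

(I) Divide the grid into consecutive blocks of $b$ points, discarding any remainder. Let $x_l$ be the first time in block $l$. Let $Z_{jl}$ be the median response of curve $j$ in that block, truncated to $[-T,T]$.

(II) Let $\ell_l(x;h)$ be the local polynomial weights of degree $\lceil s\rceil-1$ and bandwidth $h$ on the grid $(x_l)$, with the uniform kernel. Let $[x]$ be the index of the point $x_l$ nearest to $x$. For a branch $\psi$ of $u_j$, put

$$\hat\Delta_\psi(x;h)=\sum_l\ell_l(x;h)\big(Z_{jl}-Z_{j,[\psi(x_l)]}\big).$$

(III) Estimate $\beta^\circ(t)$ by

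$$\hat\beta(t)=\sum_{k=0}^K\sum_{\psi\in\Psi}\int\hat\Delta_\psi(x;h_k)\,\rho^t_{\psi,k}(dx).\tag{2.5}$$

The shrinking bandwidths make the biases summable. They do not increase the order of the variance, because step $k$ is spread over about $2^k$ places. If there are several disjoint separating groups of curves, we average their estimators.

## 3. Asymptotic properties

Call a random covariate *nondegenerate Gaussian* if it is a Gaussian element of $C^\infty(\bar M)$ with full support. An example on the circle has any smooth mean and the kernel $\exp\{-\sin^2\pi(t-t')\}$. Risks are computed conditionally on the covariates.

### 3.1 Separation

**Theorem 1.**

*(a) A design in general position that satisfies (R) is separating. On the circle, (R) follows from general position whenever $J\ge3$.*

*(b) Independent nondegenerate Gaussian covariates are almost surely in general position.*

*(c) A separating design in general position has a $C^\infty$ neighbourhood of separating designs.*

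*In particular, on the circle with $J\ge3$, the separating designs contain an open dense set of probability one.*

The proof is in Appendix A.

### 3.2 Oracle rate and robustness

For an estimator $\tilde\beta$, let

$$\mathcal R(\tilde\beta)=\sup_{\Theta(s,\eta,R)}\ \sup_{t\in M}\ \big\{E|\tilde\beta(t)-\beta^\circ(t)|^2\big\}^{1/2}.$$

Lower bounds are stated for *standard errors*. This means independent Gaussian, independent t, or ETP errors with fixed parameters, and no outliers.

**Theorem 2.** *Let $0<\eta\le1$, assume (E), and allow $N^\gamma$ outliers with $\gamma$ as in (2.2).*

*(a) For every fixed separating design there is a constant $C$ such that, for all large $n$,*

$$\mathcal R(\hat\beta)\le C\big\{(nJ)^{-s/(2s+1)}+n^{-\eta}\log n\big\}.\tag{3.1}$$

*(b) Let $u_1,u_2,\dots$ be independent and identically distributed nondegenerate Gaussian covariates. Almost surely there are finite $C,n_0,J_0$ such that an average of estimators (2.5) satisfies (3.1) for all $n\ge n_0$ and all $J_0\le J\le n$. On the circle, $J_0=3$.*

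*(c) For standard errors, $J\le n$ and large $n$, every estimator has risk at least $c(nJ)^{-s/(2s+1)}$, even if all $\tau_j$ are known to vanish.*

For Lipschitz individual effects the second term in (3.1) is negligible, so the minimax rate is exactly $(nJ)^{-s/(2s+1)}$. For fixed $J$ it is enough that $\eta>s/(2s+1)$. The individual effects may therefore be as rough as Brownian motion, however smooth the main effect is.

The separation also has consequences for individual effects and for other methods.

**Corollary 1.** *Fix a separating design and assume (E).*

*(a) Over $\Theta(s,s,R)$, each $(\tau_j\circ u_j)^\circ$ can be estimated at the rate $n^{-s/(2s+1)}$.*

*(b) Suppose that a fit satisfies $\max_j\|\tilde\beta+\tilde\tau_j\circ u_j-m_j\|_\infty\le\epsilon$. Then, with $C$ depending only on the design,*

$$\|\tilde\beta^\circ-\beta^\circ\|_\infty\le C\epsilon\log\big(2+\|\tilde\beta-\beta\|_1/\epsilon\big).$$

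*(c) Suppose there are no outliers. Let $(\beta,\tau_1,\dots,\tau_J)$ be drawn, independently of the errors, from any prior under which $\|\beta\|_s$ and all $\|\tau_j\circ u_j\|_1$ are finite. Then for each $t$, a posterior draw of $\beta^\circ(t)$ is within $O_P(n^{-s/(2s+1)})$ of the true value, under the joint law.*

Part (c) covers the squared exponential plus linear kernel of Zhang et al. (2018). Theorem 2 and Corollary 1 are proved in Appendix B.

### 3.3 Sharpness

**Theorem 3.** *Let $M$ be the circle and $0<\eta\le s$.*

*(a) With one curve and a nonconstant covariate, $\beta^\circ$ is not identifiable.*

*(b) With two independent nondegenerate Gaussian covariates, almost surely $(m_1,m_2)$ determines $\beta^\circ$ among all Lipschitz main effects.*

*(c) There is a nonempty open set of pairs $(u_1,u_2)$ for which, under standard errors and for large $n$, every estimator has*

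$$\mathcal R(\tilde\beta)\ge c\,n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)}.$$

*(d) If each covariate has $p\ge2$ independent nondegenerate Gaussian components, then almost surely $\beta^\circ$ is not identifiable for any finite $J$.*

So Theorem 2(b) fails for two curves, and it fails for vector covariates. The proof is in Appendix C.

## 4. Examples

**Monotone covariates.** The simulations of Zhang et al. (2018) use $u_{ij}(t)=0.2t$. Every function of time is then a function of each covariate, so $\beta^\circ$ is not identifiable in $\Theta(s,\eta,R)$. The fitted split between main and individual effects depends on the prior and the penalty, however large $n$ is.

**Seasonal covariates.** In their Canadian weather example the covariate is the annual temperature curve, and every region has at least three stations. If these curves are smooth and in general position, Theorem 2 applies to every region. The constant $C$ may be large when the curves have similar shapes.

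**Phase shifts.** Let $u_j(t)=\cos2\pi(t-\zeta_j)$. If all $\zeta_j$ are multiples of $1/q$, then $\cos2\pi qt$ is a polynomial in each $u_j$. No number of such curves identifies $\beta^\circ$, so general position cannot be dropped.

For two such curves the loss is at least polynomial, whatever the shifts. Take $\zeta_1=0$ and $Q=\lceil n^{1/(2s+2)}\rceil$. Dirichlet's theorem gives $1\le q\le Q$ with $q\zeta_2$ within $1/Q$ of an integer. Put

$$\beta=cQ^{-s}\cos2\pi qt,\qquad \tau_j\circ u_j=-cQ^{-s}\cos2\pi q(t-\zeta_j).$$

Then $m_1=0$ and $|m_2|\le2\pi cQ^{-s-1}$. By Lemma 5 below, the minimax risk under standard errors is at least of order $n^{-s/(2s+2)}$.

## 5. Conclusion

In model (1.1) with generic periodic scalar covariates, three densely sampled curves per level separate the main effects from the individual effects. Only the time averages require a growing number of subjects. The centred main effects are estimable at the oracle rate, and the rate is unaffected by t-process errors or by the outliers allowed in (2.2).

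The estimator uses the smoothness $s$ and exactly known covariates, and the constant in (3.1) is not quantified. Adaptation to $s$, noisy covariates, and the frequentist rate of the penalized likelihood estimator of Zhang et al. (2018) are not settled here.

## Appendix A. Separation

Write $|D|$ for the length of an arc $D$. Suppose that $w_k=\varphi_{k-1}\circ\dots\circ\varphi_0$ is defined on $D$, where $w_0$ is the identity, and that $|\varphi_i''/\varphi_i'|\le\Lambda$ on $w_i(D)$. The chain rule gives the distortion bound

$$\big|\log|w_k'(x)|-\log|w_k'(y)|\big|\le\Lambda\sum_{i<k}|w_i(D)|,\qquad x,y\in D.\tag{A.1}$$

In Lemmas 1–3 the design is in general position and satisfies (R). Compactness of $\bar M$ gives a finite family $\Phi$ of branches, a compact set $M_0\subset M$ and $\delta>0$ with the following properties.

- Each $t\in M$ is assigned three members of $\Phi$. They belong to three different covariates and are defined on the $\delta$-neighbourhood of $t$ in $M$.
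- Each $\varphi\in\Phi$ has its image in $M_0$, and fixes no point other than a critical point of its covariate.
- Each $\varphi\in\Phi$ has $\varphi'$, $1/\varphi'$ and $\varphi''$ bounded.

**Lemma 1.** *From every $t\in M$, assigned branches generate a tree of distinct times in $M_0$ with $2^{k-1}$ times at depth $k$, for every $k\ge1$.*

**Proof.** The component of $t$ in $\mathcal G$ contains at most one cycle or flat edge in total. Consider the three edges at $t$ that correspond to its assigned branches. A cycle through $t$ uses at most two of them. Any other defect is one edge at $t$, or lies beyond just one edge at $t$. Hence one of the three is a non-flat edge beyond which the graph is a tree with no flat edges.

Apply the branch of that edge first. At every later time, apply two assigned branches whose covariates differ from the one just used. Each branch moves the point to which it is applied, because the edge is not flat. We obtain distinct non-backtracking walks in a tree, and these have distinct endpoints. ♯

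Call a subset of $M$ *invariant* if it is a union of orbits. Branches are homeomorphisms between open sets, and their inverses are branches. So the complement, the closure in $M$, and the set of accumulation points in $M$ of an invariant set are invariant.

Every nonempty invariant set meets the compact set $M_0$. By Zorn's lemma, every nonempty closed invariant set contains a minimal one, $F$. Every orbit in $F$ is dense in $F$. By Lemma 1, $F$ has an accumulation point in $M_0$, so by minimality it has no isolated points.

**Lemma 2.** *For every minimal set $F$ there are an open arc $V$ meeting $F$ and chains $w_k$ defined on $V$ with $|w_k(V)|\to0$.*

**Proof.** *Case 1: $F\ne M$.* Call the components of $M\setminus F$ gaps. Start at an endpoint of a gap that lies in $F$, and follow one infinite path of the tree in Lemma 1. This gives distinct points $x_{k+1}=\varphi_k(x_k)$ of $F$, each an endpoint of a gap. Only finitely many gaps have length at least $\delta$. After discarding an initial part of the path, no $x_k$ is an endpoint of such a gap.

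Let $G$ be a gap with endpoint $x_0$, and put $w_k=\varphi_{k-1}\circ\dots\circ\varphi_0$. By induction, $w_k$ is defined on $G$ and maps it into a gap with endpoint $x_k$. Each gap occurs at most twice, so $\sum_k|w_k(G)|\le2$. By (A.1),

$$S=\sum_{k\ge0}|w_k'(x_0)|\le2e^{2\Lambda}/|G|<\infty.$$

Take an open arc $V\ni x_0$ with $2S|V|<\delta$ and $2\Lambda S|V|<\log2$. Suppose that for all $i\le k$, $w_i$ is defined on $V$ and $|w_i'|\le2|w_i'(x_0)|$ there. Then $\sum_{i\le k}|w_i(V)|\le2S|V|$. So $w_{k+1}$ is defined on $V$, and by (A.1) it obeys the same derivative bound. By induction, $|w_k(V)|\le2|V||w_k'(x_0)|\to0$.

*Case 2: $F=M$.* Suppose the lemma fails. We construct an invariant measure and derive a contradiction with Lemma 1.

For each $\epsilon>0$ there is $\epsilon'>0$ such that any chain defined on an arc shorter than $\epsilon'$ maps it to an arc shorter than $\epsilon$. Otherwise the inverse chains would shrink arcs of length at least $\epsilon$ to arbitrarily small length, and infinitely many of these arcs would contain a common open arc $V$.

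For an open arc $D$, call a *tile* any image of an open subarc of $D$ under a chain defined on that subarc. Open subarcs of tiles are tiles, and so are images of tiles under branches defined on them. As $|D|\to0$, tile lengths tend to zero uniformly. Tiles cover $M$, because all orbits are dense.

Let $\mathcal N(B)$ be the least number of tiles needed to cover $B$. Pulling back a cover of $M_0$ by the members of $\Phi$ gives

$$\mathcal N(M)\le2|\Phi|\,\mathcal N(M_0)<\infty.$$

Let $\omega_D$ put mass $1/\mathcal N(M)$ at the midpoint of each tile in an optimal cover of $M$. If $B\subset O\subset M$ with $B$ compact and $O$ open, then for small $|D|$,

$$\mathcal N(B)/\mathcal N(M)\le\omega_D(O),\qquad \omega_D(B)\le\mathcal N(O)/\mathcal N(M).\tag{A.2}$$

The first inequality holds because tiles meeting $B$ have midpoints in $O$. For the second, the tiles with midpoints in $B$ lie in $O$, and they could be replaced by an optimal cover of $O$.

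Let $\omega$ be the restriction to $M$ of a weak limit point on $\bar M$ of $\omega_D$ as $|D|\to0$. Taking $B=M_0$ and $O$ relatively compact in (A.2) shows that $\omega\ne0$.

Let $\varphi$ be a branch. Take a compact arc $B$ inside an open arc $O$ that is relatively compact in the domain of $\varphi$. Take a relatively compact open $O'\supset\varphi(\bar O)$. For small $|D|$ we have $\mathcal N(O)=\mathcal N(\varphi O)$, so (A.2) gives $\omega_D(B)\le\omega_D(O')$. In the limit, $\omega(\operatorname{int}B)\le\omega(\overline{O'})$. Now shrink $B$ and $O$ to a given compact arc or point $B_0$, and shrink $O'$ to $\varphi B_0$. This gives $\omega(B_0)\le\omega(\varphi B_0)$, and the inverse branch gives equality.

Thus branches preserve $\omega$. It has no atoms because orbits are infinite, and it has full support because they are dense. So $H(t)=\omega((0,t])$ is a homeomorphic change of time, taken modulo one on the circle. In this coordinate each $\varphi\in\Phi$ has the form $x\mapsto\pm x+c_\varphi$. A time reached from $t$ in $k$ steps then has coordinate

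$$\pm H(t)+\sum_{\varphi\in\Phi}n_\varphi c_\varphi,\qquad n_\varphi\in\mathbb Z,\quad |n_\varphi|\le k.$$

There are at most $2(2k+1)^{|\Phi|}$ such times. For large $k$ this contradicts Lemma 1. ♯

**Lemma 3.** *Every minimal set $F$ meets the interior of a trap.*

**Proof.** Take $V$ and $w_k$ from Lemma 2, a point $x\in V\cap F$, and a compact arc $U\subset V$ with $x$ in its interior. After composing with members of $\Phi$ and passing to a subsequence, we may assume that $w_k(x)\to y\in F\cap M_0$.

Since $F$ has no isolated points, the interior of $U$ contains disjoint open arcs $V_0,V_1$ that meet $F$. For $a=0,1$, choose a chain $v_a$ with $v_a(y)\in V_a$. For large $k$, the chain $f_a=v_a\circ w_k$ maps $U$ into $V_a$.

It remains to make the derivatives small. For each $r$, the $2^r$ arcs $f_{a_r}\circ\dots\circ f_{a_1}(U)$ are disjoint, so their mean length is at most $2^{-r}$. Hence some infinite sequence $(a_r)$ has summable lengths. By (A.1), the derivatives of the corresponding compositions tend to zero uniformly on $U$. If $g$ is a sufficiently long such composition, then $U$ with $f_0\circ g$ and $f_1\circ g$ is a trap. ♯

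**Proof of Theorem 1.** (a) The closure of any orbit contains a minimal set. By Lemma 3, the orbit meets the interior of a trap. The endpoints are revisited by (R).

On the circle, critical points are revisited by definition. If $u_j'(t)\ne0$, then $u_j-u_j(t)$ changes sign at $t$, and hence at some other time $t'$. A nondegenerate critical point gives no change of sign, so $u_j'(t')\neq0$. Thus every covariate revisits every time.

(b) We use Bulinskaya's lemma in the following form (Azaïs and Wschebor, 2009, Proposition 6.11). A smooth Gaussian field from an open subset of $\mathbb R^m$ to $\mathbb R^{m'}$, with $m'>m$ and nonsingular covariance at each point, almost surely has no zero.

By full support and independence, distinct evaluations of the covariates and their derivatives have a nonsingular joint law. Applying the lemma to $(u_j',u_j'')$ excludes degenerate critical points.

Now fix the combinatorial type of a finite connected subgraph. Let it have $m$ distinct times, $v$ value vertices and $e$ edges, of which $c$ are flat. Its number of defects is $d=e-m-v+1+c$. To occur in $\mathcal G$, it must satisfy $e-v$ equalities of covariate values and $c$ equations $u_j'(t)=0$. These are $m-1+d$ independent linear conditions on distinct evaluations. If $d\ge2$, almost surely no choice of the $m$ times satisfies them. There are only countably many types.

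(c) In general position the critical values of each $u_j$ are distinct. Near a critical point, a branch is therefore $\xi\mapsto\pm\xi$ in a Morse coordinate. Near any other point it is $u_j$ followed by a local inverse of $u_j$. Both descriptions vary continuously with $u_j$ in $C^\infty$, and the perturbed pieces agree on overlaps by uniqueness of the local inverse.

So each branch in the finite list $\Psi$ persists on compact parts of its domain, including an endpoint of $M$ to which it was extended. The conditions imposed on the traps and on the $g_i$ are strict inequalities on compact sets, and they persist too. Density follows from (b) and full support. ♯

## Appendix B. Oracle rate and robustness

**Lemma 4.** *For a separating design there are $C,\alpha>0$ such that, for all $t,\psi,k$, all arcs $D$, all Lipschitz $f$ and all $K\ge0$,*

$$|\rho^t_{\psi,k}|(D)\le C\big(2^{-k}+|D|^\alpha\big),\tag{B.1}$$

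$$\Big|f^\circ(t)-\sum_{k=0}^K\sum_\psi\int(f-f\circ\psi)\,d\rho^t_{\psi,k}\Big|\le C\theta^K\|f\|_1.\tag{B.2}$$

**Proof.** Fix a trap. Let $d>0$ be the distance between $f_0(U)$ and $f_1(U)$, and let $\theta_0\in(0,1)$ be the minimum of $|f_0'|$ and $|f_1'|$ on $U$.

If two coin sequences differ somewhere in their last $r\le k-1$ entries, the resulting values of $X_k$ are at least $d\theta_0^{r-1}$ apart along $U$. A shorter subarc of $U$ therefore has probability at most $2^{-r}$. This gives

$$P(X_k\in D)\le C(2^{-k}+|D|^\alpha),\qquad \alpha=\log2/\log(1/\theta_0).$$

The points visited during step $k\ge1$ are images of $X_k$ under finitely many fixed diffeomorphisms defined on $U$. So $\lambda^{i,t}_{\psi,k}$ satisfies (B.1), the case $k=0$ being trivial. Take the smallest $\alpha$ over the traps. The bound then passes to the bounded sums and averages in (2.4).

Telescoping along the path gives

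$$\sum_{k=0}^K\sum_\psi\int(f-f\circ\psi)\,d\lambda^{i,t}_{\psi,k}=f(t)-Ef(X_{K+1}).$$

Let $\pi_i$ be a stationary law of the random iteration in $U_i$. Coupling with a stationary path that uses the same coins gives $|Ef(X_{K+1})-\pi_i(f)|\le\theta^K\|f\|_1$.

Up to errors of this order, $\lambda^{i,t}$ yields $f(t)-\pi_i(f)$, and the $v$-th correction in (2.4) yields $\pi_{i_{v-1}}(f)-\pi_{i_v}(f)$. Hence $\lambda^t$ yields $f(t)-\pi_1(f)$. Subtracting the average over $t$ proves (B.2). ♯

**Lemma 5.** *Under standard errors, suppose that an element of $\Theta(s,\eta,R)$ has $\sum_{j,k}m_j(t_k)^2\le C_0$. Then every estimator has risk at least $c\|\beta^\circ\|_\infty$, where $c>0$ depends only on $C_0$ and the error law.*

**Proof.** The Kullback–Leibler divergence between this element and the zero element is at most $C\sum_{j,k}m_j(t_k)^2$. For independent Gaussian or t errors, this holds because the log density has a bounded second derivative. An ETP error vector is Gaussian given an inverse gamma variance, whose reciprocal has finite mean, so the bound follows by convexity. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. ♯

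**Proof of Theorem 2.** We first treat one separating group of curves, assuming $J\le n$ and $n$ large. Then $nh\ge n^{1/3}$ and $K=O(\log n)$, so $nh_K\to\infty$.

*Step 1: weights.* The local polynomial weights reproduce polynomials of degree less than $s$ and satisfy

$$|\ell_l(x;h_k)|\le\frac{C}{nh_k}\,\mathbf 1\{|x_l-x|\le h_k\}$$

(Tsybakov, 2009, Section 1.6). Each $\psi$ is used only on a compact part of its domain, extended to an endpoint where needed. So for large $n$ it is defined on all the relevant windows.

Put $v_l=\int\ell_l(x;h_k)\,\rho^t_{\psi,k}(dx)$ and $c_k=(k+1)^2(2^{-k}+h^\alpha)$. By (B.1),

$$\sum_l|v_l|\le C,\qquad \max_l|v_l|\le\frac{Cc_k}{nh},\qquad \sum_lv_l^2\le\frac{Cc_k}{nh}.$$

Both $\sum_{k\le K}c_k$ and $\sum_{k\le K}c_k^{1/2}$ are bounded, because $h^\alpha$ decays polynomially in $n$. The map $l\mapsto[\psi(x_l)]$ has bounded multiplicity.

Write $\hat\beta(t)=\sum_{j,l}w_{jl}Z_{jl}$. Summing over $\psi$ and $k$ by the triangle inequality gives $\max|w_{jl}|+\sum w_{jl}^2\le C/(nh)$. Thus, for fixed $J$,

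$$\sum_lw_{jl}=0\ \ \text{for each }j,\qquad \max_{j,l}|w_{jl}|+\sum_{j,l}w_{jl}^2\le\frac{C}{Nh}=Ch^{2s},\qquad \sum_{j,l}|w_{jl}|\le C\log n.\tag{B.3}$$

The same bounds hold uniformly in $J$ for an average over at least $cJ$ disjoint groups with common constants.

*Step 2: bias.* By (2.3), for a branch $\psi$ of $u_j$,

$$m_j(x_l)-m_j(x_{[\psi(x_l)]})=(\beta-\beta\circ\psi)(x_l)+O(n^{-\eta}).$$

The function $\beta-\beta\circ\psi$ has bounded Hölder norm of order $s$ on each window, so its smoothing bias is $O(h_k^s)$. Also $\sum_kh_k^s\le Ch^s$ and $\theta^K\le1/N$. Hence (B.2) gives

$$\Big|\sum_{j,l}w_{jl}m_j(x_l)-\beta^\circ(t)\Big|\le C\big(h^s+n^{-\eta}\log n\big).\tag{B.4}$$

*Step 3: errors.* First suppose there are no outliers. Let $e_{jl}$ be the median error in a block, and let $\bar e_{jl}$ be its truncation to $[-T,T]$. The median response minus $e_{jl}$ lies between the extreme values of $m_j$ on the block. For $T\ge4R$ it follows that

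$$|Z_{jl}-m_j(x_l)-\bar e_{jl}|\le Cn^{-\eta}+2R\,\mathbf 1\{|e_{jl}|>T/2\}.\tag{B.5}$$

For each $j$, the $\bar e_{jl}$ are exchangeable and their weights sum to zero. So $\sum_lw_{jl}\bar e_{jl}$ has mean zero and variance

$$\big(E\bar e_{j1}^2-E\bar e_{j1}\bar e_{j2}\big)\sum_lw_{jl}^2.$$

By independence across curves and (B.3), the total variance is at most $Ch^{2s}$.

By the inequalities of Minkowski and Markov, the right side of (B.5) contributes at most $C(n^{-\eta}+T^{-\kappa/2})\log n$ in $L^2$. Condition (2.2) gives $T^{-\kappa/2}\log n=o(h^s)$.

*Step 4: outliers.* Each replaced response affects at most one $Z_{jl}$, which changes by at most $2T$. The estimate therefore changes by at most

$$2TN^\gamma\max_{j,l}|w_{jl}|\le Ch^{-s}h^{2s}=Ch^s.$$

Together with (B.4) and Step 3, this proves (a).

*Proof of (b).* A separating triple in general position exists. On the circle this is Theorem 1. On the interval, consider covariates whose only critical points are a nondegenerate interior maximum followed by a nondegenerate interior minimum, with $\min u<u(0)<u(1)<\max u$. They form a nonempty open set, and each revisits every time. Theorem 1 therefore applies to almost every triple of them.

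By the proof of Theorem 1(c), the construction of Section 2.2 and all the constants above can be kept uniform over an open neighbourhood $\mathcal U$ of this triple. By full support, $\mathcal U$ has positive probability. Divide the curves into consecutive triples. By the strong law, almost surely at least $cJ$ of the triples lie in $\mathcal U$ for all $J$ beyond some $J_1$. Averaging over these triples gives (B.3) and (B.4) uniformly in $J$, and Steps 3 and 4 are unchanged.

On the circle, the first triple is almost surely separating. Using it alone handles the finitely many values $3\le J<J_1$.

*Proof of (c).* Apply Lemma 5 with $\tau_j=0$ and $\beta(t)=ch^s\chi((t-1/2)/h)$, where $\chi$ is a smooth bump. Here $\sum_{j,k}m_j(t_k)^2\le CNh^{2s+1}=C$. ♯

**Proof of Corollary 1.** (a) The weights $\ell_l(t;h)-\int_M\ell_l(x;h)\,dx$ satisfy (B.3). Applied to the $Z_{jl}$, they estimate $m_j^\circ(t)$ with smoothing bias $O(h^s)$, and Steps 3 and 4 apply. Subtract $\hat\beta(t)$.

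(b) For $f=\tilde\beta-\beta$, identity (2.3) gives $|f-f\circ\psi|\le2\epsilon$. By Lemma 4,

$$\|f^\circ\|_\infty\le C(K+1)\epsilon+C\theta^K\|f\|_1.$$

Take the least $K\ge0$ with $\theta^K\|f\|_1\le\epsilon$.

(c) The estimator $\hat\beta$ does not depend on $R$. By Theorem 2 and conditioning, $\hat\beta(t)-\beta^\circ(t)=O_P(n^{-s/(2s+1)})$. A posterior draw has the same joint law with the data as the true parameter, so its distance from $\hat\beta(t)$ obeys the same bound. The triangle inequality finishes the proof. ♯

## Appendix C. Sharpness

**Proof of Theorem 3.** (a) For small $c$, the choice $\beta=cu_1$ and $\tau_1(v)=-cv$ gives $m_1=0$ with $\beta^\circ\ne0$.

(b) Repeat the count in the proof of Theorem 1(b) with one time $t$ held fixed. There are now $m-1$ free times, so almost surely the component of $t$ has no defect. By Fubini's theorem, almost surely this holds for almost every $t$. Every vertex of such a component has degree at least two, so the component is an infinite tree.

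Let $f$ be the difference of two Lipschitz main effects that give the same $(m_1,m_2)$. It is constant on the times of each component of $\mathcal G$. So for almost every $t$, the value $f(t)$ has infinitely many preimages. The area formula states that

$$\int_B|f'(t)|\,dt=\int\#\{t\in B:f(t)=v\}\,dv$$

for measurable $B$. With $B=M$, it shows that the values with infinitely many preimages form a null set. With $B$ the preimage of that set, it shows that $f'=0$ almost everywhere. Hence $f$ is constant.

(c) Let each $u_j$ have exactly two critical points, both nondegenerate. Exchanging the two times with the same value defines a smooth orientation-reversing involution $\sigma_j$ of the circle. The functions of $u_j$ are exactly the $\sigma_j$-invariant functions.

Suppose that $\phi=\sigma_2\circ\sigma_1$ has a fixed point with derivative different from one. This is an open condition. It holds for $u_1=\cos2\pi t$ and $u_2=\cos2\pi H(t)$, where $H$ is an increasing circle diffeomorphism that fixes $\pm1/4$ and has $H'(1/4)\ne H'(-1/4)$.

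*An arc with disjoint images.* Put $g_{2k}=\phi^k$ and $g_{2k+1}=\sigma_1\circ\phi^k$ for $k\in\mathbb Z$. Then $\sigma_1\circ g_k$ and $\sigma_2\circ g_k$ are $g_{k-1}$ and $g_{k+1}$ in some order. Each map with odd index has exactly two fixed points. Choose $x_0$ fixed neither by these maps nor by $\phi$.

For a small compact arc $G$ around $x_0$, the arcs $\phi^k(G)$ are disjoint and accumulate only at fixed points of $\phi$. Since $\sigma_1$ preserves this fixed point set, only finitely many $g_k(G)$ meet $G$. After shrinking $G$, all the arcs $G_k=g_k(G)$ are disjoint.

Put $d_k=|g_k'(x_0)|$. By (A.1), $|g_k'|$ is comparable to $d_k$ on $G$, uniformly in $k$, and $\sum_kd_k<\infty$. Consecutive $d_k$ have bounded ratios. The function $\log|g_k'|$ is a sum of terms $\log|\sigma_j'|\circ g_i$ with $i$ between $0$ and $k$. Differentiating this sum and using induction on $r$ gives $|g_k^{(r)}|\le C_rd_k$ on $G$. Consequently,

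$$|(g_k^{-1})^{(r)}|\le C_rd_k^{-r}\quad\text{on }G_k,\qquad r\ge1.\tag{C.1}$$

*The perturbation.* Set $h=(n\log n)^{-1/(2s+1)}$, $L=\lfloor\log_2(1/h)\rfloor$ and $a=ch^s$. Let $\chi$ be a smooth bump with $0\le\chi\le1$ and $\chi(0)=1$, supported in a sufficiently small interval around zero. For $1\le l\le L$, define

$$\chi_{lk}(x)=\chi\big(2^l(g_k^{-1}(x)-x_0)\big)\quad\text{on }G_k,$$

and $\chi_{lk}=0$ elsewhere. Let $S_l$ be the largest interval of integers containing $0$ on which $2^{-l}d_k\ge h$. It is finite, since $d_k\to0$. Put

$$\beta=a\sum_{l=1}^L\sum_{k\in S_l}\chi_{lk}.$$

Composition with $\sigma_j$ pairs each $\chi_{lk}$ with one of $\chi_{l,k\pm1}$. Let $-\tau_j\circ u_j$ be the part of this sum in which both members of a pair occur. This part is $\sigma_j$-invariant, as required.

All these functions are bounded by $aL$. By (C.1), their $r$-th derivatives on $G_k$ are bounded by

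$$Ca\sum_{l:\,2^{-l}d_k\ge h}(2^{-l}d_k)^{-r}\le Cah^{-r},\qquad r\ge1.$$

So they belong to $\Theta(s,\eta,R)$ when $c$ is small.

Only the end terms of the intervals $S_l$ can remain in $m_j$. There are at most $2L$ of them, and each has $h\le2^{-l}d_k\le Ch$. Their supports therefore have length at most $Ch$, and only boundedly many of them share the same $k$. Thus

$$\sum_{j,k}m_j(t_k)^2\le Ca^2Lnh\le C.$$

On the other hand, $\beta(x_0)=aL$, while $\beta$ vanishes at the endpoints of $G$. Hence $\|\beta^\circ\|_\infty\ge aL/2$, which is of order $n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)}$. Lemma 5 gives the claim.

(d) Fix $t_0$. Almost surely $u_j'(t_0)\ne0$ for every $j$. Since $p\ge2$, Bulinskaya's lemma also shows that $u_j(t)\ne u_j(t_0)$ for all $t\ne t_0$. By local injectivity and compactness, there is an arc around $t_0$ on which each of $u_1,\dots,u_J$ takes only values that it takes at no other time. A smooth bump $\beta$ supported in this arc is a function of each $u_j$, so every $\tau_j$ can cancel it. ♯
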